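# Individualized Dynamic Mediation Analysis at the Optimal Factor Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent factor models allow mediation effects to differ between individuals and over time. With $N$ observations on $p$ mediators, the existing theory of selection and inference requires a factor strength $\psi\gg(N\vee p)^{3/4}$. We determine how much strength is needed when the errors are independent and sub-Gaussian. Joint asymptotic normality of the two individualized path coefficients holds once $\psi^2\gg N+\sqrt{Np}$, with no logarithmic factor. When the number of visits is bounded, this condition is necessary even for consistency. Selecting the mediators that affect the outcome needs no factor strength at all. The smallest selectable squared effect is of order $\sqrt{\log p/N}$ below the spectral threshold $\psi^2\asymp\sqrt{Np}$, and it jumps to $\log p/(N\wedge\psi^2)$ above it. One polynomial-time procedure attains both orders without knowing $\psi$, and both are minimax optimal.

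## 1 Introduction

Mediation analysis asks which intermediate variables carry the effect of an exposure to an outcome. In longitudinal studies with many mediators, the answer may depend on both the person and the visit. Zhang et al. [1] model this heterogeneity by writing all path coefficients as linear functions of a latent factor.

Their theory concerns $n$ individuals, $T$ visits and $p$ mediators. Put $N=nT$, and let $\psi$ be the order of the nonzero singular values of the exposure–mediator coefficient matrix. Their main result, Theorem 2, assumes
$$\psi\gg(N\vee p)^{3/4}\tag{1}$$
and that the segments on which each factor is constant are known. It shows that some local minimizer of their criterion discards inactive mediators and gives jointly normal estimates of the two path coefficients. Two difficulties arise when (1) fails.

The first is *inference with weak factors*. Building on work such as [2], several papers have lowered the strength needed for inference on a single low-rank matrix. Fan, Yan and Zheng [3] require $\psi^2$ to exceed $N\vee p$ by at least logarithmic factors, and they allow correlated errors. Choi, Kwon and Liao [4] require $\psi^2\gg N\log^2N$ when $N\asymp p$, given external weights. Yan, Chen and Fan [5] cover unbalanced matrices, again with logarithmic losses. These results bear only on the mediator equation. In the outcome equation, the factor multiplies the same mediators from which it is estimated. Work on weak-factor regression [6] and factor-based mediation [7, 8] concerns population-level coefficients and does not treat this interaction.

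The second is *selection when the factors cannot be recovered*. Individual effects may cancel in the population, so marginal correlations need not reveal an active mediator. At $\psi=0$ the model contains the symmetric mixture of sparse regressions [9, 10], where signals on the scale $(\log p/N)^{1/4}$ are known to be needed. With observed factors the scale is $(\log p/N)^{1/2}$. To our knowledge, the passage between these scales has not been determined.

We make three contributions. First, we find the minimax order of the signal needed for selection, for every $\psi$ outside a constant-factor window. In a rank-one Gaussian model with $p\asymp N$, we locate the jump exactly at the Baik–Ben Arous–Péché threshold $\psi^2=\sqrt{Np}$ [11]. Second, we prove studentized joint normality under $\psi^2\gg N+\sqrt{Np}$ for an explicit estimator. The result covers active and inactive mediators and needs no known segmentation. Third, we show that this condition and the rate for the mediator–outcome coefficient are optimal. The table summarizes these results.

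| Factor strength | Smallest selectable squared effect | Individual mediator–outcome coefficient, $T$ bounded |
|---|---|---|
| $\psi^2\le(1-\epsilon)\sqrt{Np}$ | $\sqrt{\log p/N}$ | no consistent estimator |
| $C\sqrt{Np}\le\psi^2=O(N+\sqrt{Np})$ | $\log p/(N\wedge\psi^2)$ | no consistent estimator |
| $\psi^2\gg N+\sqrt{Np}$ | $\log p/N$ | normal limit at the minimax rate |

Several ingredients are borrowed. Using one group of variables as instruments for another goes back to Madansky [12]; see also [13]. Our proxies are diversified projections [14] with learned weights. We also use diagonal deletion [15], the squared-response screening of sparse phase retrieval [16], and the second-moment method for spiked models [17].

Section 2 presents the model and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

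## 2 Methodology

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_{\min}$ for the smallest singular value. The average of $x_j$ over $j\in R$ is $\langle x_j\rangle_R$, and $\langle x_j\rangle$ is the average over all observations. "Whp" means with probability tending to one.

### 2.1 Motivation and Setup

Index the $N$ observations by $j=(i,t)$. The model of [1] is
$$M_j=\alpha_jX_j+\delta_j,\qquad Y_j=\theta_jX_j+\beta_j^\top M_j+\varepsilon_j,\qquad \alpha_j=Af_j,\quad\beta_j=Bf_j .\tag{2}$$
Here $f_j\in\mathbb R^r$ is latent, and $A,B\in\mathbb R^{p\times r}$ have rows $a_k^\top,b_k^\top$. An invertible transformation of the factor in the outcome equation, as allowed in [1], is absorbed into $B$. We treat exposures and factors as fixed.

The individualized effect through mediator $k$ is $\alpha_{jk}\beta_{jk}$. Define
$$\mathcal S_B=\{k:b_k\ne0\},\qquad \mathcal S=\{k:a_k\ne0,\ b_k\ne0\}.$$
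These sets agree when $A$ has no zero row. We also put $u_j=X_jf_j$ and $\mu_j=EY_j$, so that
$$M_j=Au_j+\delta_j,\qquad Y_j=\mu_j+\beta_j^\top\delta_j+\varepsilon_j.$$

### 2.2 Two Proxies for the Latent Factor

Suppose two disjoint groups of mediators, neither containing $k$, give unbiased proxies $z_j=u_j+e_j$ and $\tilde z_j=u_j+\tilde e_j$. If the errors are independent and $\operatorname{Var}\delta_{jk}=\sigma_k^2$, then
$$E\,z_j\tilde z_j^\top=u_ju_j^\top,\qquad E\,z_jM_{jk}=u_ju_j^\top a_k,\qquad E\,z_jX_jY_j\delta_{jk}=\sigma_k^2u_ju_j^\top b_k.\tag{3}$$
These identities hold however noisy the proxies are. The loadings can therefore be learned even when no individual factor can.

### 2.3 Mediator Selection without a Proxy

Below the spectral threshold we use the variance of the outcome. An active mediator contributes $\beta_{jk}^2\delta_{jk}^2$ to $Y_j^2$, whatever the sign of $\beta_{jk}$. It can thus be found from the covariance of $Y_j^2$ and $M_{jk}^2$.

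## 3 Estimation

Let $\mathbf M$ be a submatrix of the $N\times p$ mediator matrix. Define $H(\mathbf M)$ as $\mathbf M\mathbf M^\top$ if $N\le p$ and as $\mathbf M^\top\mathbf M$ if $N>p$, in both cases with the diagonal set to zero.

A *configuration* consists of disjoint sets of observations $R,R'$ and disjoint sets of mediators $G,\tilde G$. For each configuration we take three steps.

(i) Let $\hat V$ hold the $r$ leading eigenvectors of $H(\mathbf M_{R',\tilde G})$. If $N\le p$, put $Z=\hat V$. Otherwise let $Z$ be an orthonormal basis for the columns of $\mathbf M_{R',\tilde G}\hat V$.

(ii) Put $W=\mathbf M_{R',G}^\top Z$, padded with zero rows to size $p\times r$. Obtain $\tilde W$ by repeating the construction with $G$ and $\tilde G$ exchanged. For $j\in R$, set $z_j=W^\top M_j$ and $\tilde z_j=\tilde W^\top M_j$.

(iii) For $k\notin G\cup\tilde G$, compute
$$\hat Q=\langle z_j\tilde z_j^\top\rangle_R,\qquad \hat\Omega=\langle z_jz_j^\top\rangle_R,\qquad \hat J=\langle X_jY_jz_j\tilde z_j^\top\rangle_R,$$
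$$\hat a_k=\hat Q^{-1}\langle z_jM_{jk}\rangle_R,\qquad \hat d_{jk}=M_{jk}-\tilde z_j^\top\hat a_k,\qquad \hat\sigma_k^2=\langle\hat d_{jk}^2\rangle_R,$$
$$q_k=\langle z_jX_jY_j\hat d_{jk}\rangle_R,\qquad \hat b_k=\hat\sigma_k^{-2}\hat Q^{-1}q_k .$$

If a required inverse does not exist, the output is arbitrary. All random splits below assign labels independently and uniformly.

**Selection.** Split the observations into two sets $R,R'$ and the mediators into three groups. For each $k$, take $G,\tilde G$ to be the two groups not containing $k$. Define
$$L_k^b=Nq_k^\top\hat\Omega^{-1}q_k,\qquad L_k^a=N(\hat Q\hat a_k)^\top\hat\Omega^{-1}\hat Q\hat a_k,\qquad L_k^v=\langle Y_j^2M_{jk}^2\rangle-\langle Y_j^2\rangle\langle M_{jk}^2\rangle .$$
If the full mediator matrix satisfies $\|H(\mathbf M)\|>\tau_0\sqrt{Np}$, use the *proxy rule*
$$\hat{\mathcal S}_B=\{k:L_k^b>\tau\log p\},\qquad \hat{\mathcal S}=\{k\in\hat{\mathcal S}_B:L_k^a>\tau\log p\}.$$
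Otherwise use the *variance rule* $\hat{\mathcal S}=\hat{\mathcal S}_B=\{k:L_k^v>\tau\sqrt{\log p/N}\}$.

**Inference.** Fix a target $(i,t,k)$. Let $\mathcal T$ be a set of observations that contains $(i,t)$ and on which the factor is constant. It may be a known segment, as in [1], or simply $\{(i,t)\}$. Put
$$m=\sum_{j\in\mathcal T}X_j^2,\qquad \bar M=m^{-1}\sum_{j\in\mathcal T}X_jM_j .$$
Split the observations outside $\mathcal T$ into two sets, and the mediators other than $k$ into two groups. Exchanging their roles gives four configurations, and "ave" denotes the average over these. Our estimator is
$$(\hat\alpha_{itk},\hat\beta_{itk})^\top=\hat w^\top\bar M,\qquad \hat w=\operatorname{ave}\ \tilde W(\hat a_k,\hat b_k)\in\mathbb R^{p\times2}.\tag{4}$$

To estimate its covariance, put $\hat g_j=\bar M^\top\tilde W\hat Q^{-1}z_j$ and $\hat h_j=\bar M^\top\tilde W\hat Q^{-1}\hat J\hat Q^{-1}z_j$, and set
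$$\hat\varphi_j=\begin{pmatrix}\hat g_j\hat d_{jk}\\ \hat\sigma_k^{-2}\{(\hat g_jX_jY_j-\hat h_j)\hat d_{jk}-\hat\beta_{itk}(\hat d_{jk}^2-\hat\sigma_k^2)\}-\hat g_j\tilde z_j^\top\hat b_k\end{pmatrix}.$$
Let $\hat D$ be diagonal. Its $l$th entry is the mean squared residual from regressing $M_{jl}$ on $z_j$ over $R$ in the first configuration. Then
$$\hat\Sigma=m^{-1}\hat w^\top\hat D\hat w+N^{-1}\operatorname{ave}\,\langle\hat\varphi_j\hat\varphi_j^\top\rangle_R .$$

## 4 Theoretical Properties

The rank $r$ is fixed and known, and $K\ge10$ is a constant. Limits are taken along an arbitrary sequence of models with $N\to\infty$, so the results are uniform over the stated classes. Unless indicated otherwise, positive constants $c,C$ depend only on $(K,r)$.

**Assumption 1 (Errors).** The variables $\delta_{jk}$ and $\varepsilon_j$ are mutually independent and centered, with sub-Gaussian norms at most $K$. Moreover, $\operatorname{Var}\delta_{jk}=\sigma_k^2\ge1/K$ and $\operatorname{Var}\varepsilon_j\ge1/K$.

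Independence across mediators is also used in [1], to identify mediator-specific effects. We write $D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$.

**Assumption 2 (Incoherent factors and loadings).** We have $|X_j|\le K$, $\|f_j\|\le K$ and $\langle u_ju_j^\top\rangle\succeq I/K$. For some $\lambda\in[0,p]$,
$$A^\top A\succeq\lambda I,\qquad \max_k\|a_k\|^2\le K\lambda/p .$$

This expresses incoherence and a bounded condition number, with no lower bound on the strength. Define
$$\psi^2=N\lambda,\qquad N_*=N\wedge\psi^2,\qquad \omega^2=\frac N{\psi^2}+\frac{Np}{\psi^4}.$$
The nonzero singular values of $(\alpha_{jk})$ are of order $\psi$. The quantity $\omega$ will be the noise level of a proxy.

**Assumption 3 (Outcome and dimensions).** We have $\|B\|_F\le K$ and $|\theta_j+\alpha_j^\top\beta_j|\le K$. For some $1\le s\le p$, $|\mathcal S_B|\le s$ and $sN=o(p^2)$. Finally, $\log^3p=o(N)$.

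For bounded $s$, both dimension conditions follow from (1) and $\psi^2\le Np$. When $N=o(p)$, no sparsity is required.

**Assumption 4 (Error shape).** $E\delta_{jk}^3=0$ and $\operatorname{Var}(\delta_{jk}^2)\ge1/K$.

Only the variance rule uses Assumption 4. Our first theorem covers selection at every factor strength, including zero.

**Theorem 1.** *There are constants $\tau_0,\tau,C_1,C_2$, depending only on $(K,r)$, with the following property. Put*
$$\rho^2=\begin{cases}\log p/N_*,&\psi^2\ge C_1\sqrt{Np},\\ \sqrt{\log p/N},&\psi^2<C_1\sqrt{Np}.\end{cases}$$
*Suppose Assumptions 1–3 hold, together with Assumption 4 in the second case. Then whp*
$$\{k:\|b_k\|\ge C_2\rho\}\subseteq\hat{\mathcal S}_B\subseteq\mathcal S_B .$$
*In the first case we also have, whp, $\{k:\|a_k\|\wedge\|b_k\|\ge C_2\rho\}\subseteq\hat{\mathcal S}\subseteq\mathcal S$.*

Thus the selection conclusion of [1] holds, simultaneously over all mediators, with (1) replaced by $\psi\ge C(Np)^{1/4}$. Recovery is exact when the nonzero loadings exceed $C_2\rho$.

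To show that $\rho$ is optimal, let $\mathcal P(\psi,b)$ be the following submodel. It has $r=1$, $X_j=1$, $\theta_j=0$ and standard normal errors. The factors lie in $\{\pm1\}$ and the loadings $a_l$ lie in $\{\pm\sqrt{\lambda/p}\}$. Exactly one $b_l$ is nonzero, and it equals $b\in(0,1]$. Let
$$\mathcal R=\inf_{\tilde{\mathcal S}}\ \sup_{\mathcal P(\psi,b)}P(\tilde{\mathcal S}\ne\mathcal S_B),$$
where the infimum is over all estimators.

**Theorem 2.** *Suppose $p\to\infty$, $\log p=o(N)$ and $\psi^2\le Np$.*

1. *If $b^2\le c\min\{\log p/N_*,\sqrt{\log p/N}\}$ for a small enough $c$, then $\liminf\mathcal R\ge1/2$.*
2. *Fix $\epsilon\in(0,1)$. If $\psi^2\le(1-\epsilon)\sqrt{Np}$ and $b^2\le c_\epsilon\sqrt{\log p/N}$ for a small enough $c_\epsilon$, then $\liminf\mathcal R\ge1/2$.*
3. *Suppose $p/N\to\gamma\in(0,\infty)$ and $\psi^2/\sqrt{Np}\to\vartheta\in(1,\infty)$. If $b^2\ge C_{\gamma,\vartheta}\log p/N$ for a large enough $C_{\gamma,\vartheta}$, then $\mathcal R\to0$.*

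When $\psi^2\ge\sqrt{Np}$, the minimum in part 1 equals $\log p/N_*$. Parts 1 and 2 therefore match the two cases of Theorem 1. Parts 2 and 3 show that an arbitrarily small proportional change in $\psi$ can move the required squared effect from $\sqrt{\log p/N}$ to $\log p/N$.

We next turn to the individualized coefficients.

**Theorem 3.** *Suppose Assumptions 1–3 hold and*
$$\psi^2\gg N+\sqrt{Np},\quad\text{equivalently}\quad\omega\to0.\tag{5}$$
*Let $(i,t,k)$ be any target with $\|f_{it}\|\ge1/K$, $m\ge1/K$ and $|\mathcal T|=o(N)$. Then*
$$\hat\Sigma^{-1/2}\begin{pmatrix}\hat\alpha_{itk}-\alpha_{itk}\\ \hat\beta_{itk}-\beta_{itk}\end{pmatrix}\xrightarrow{d}\mathcal N(0,I_2),$$
*and*
$$\hat\Sigma_{11}=O_p\Big(\frac1N+\frac1{pm}\Big),\qquad \hat\Sigma_{22}=O_p\Big(\frac1N+\frac{\|b_k\|^2\omega^2}m\Big).$$

When $m\asymp|\mathcal T|$, the first rate is that of Theorem 1 in [1]. For $p\asymp N$, condition (5) reads $\psi\gg N^{1/2}$, against $\psi\gg N^{3/4}$ in (1). For $p\gg N$, it allows $\psi$ to be of smaller order than the noise operator norm $\sqrt p$. The mediator need not be active, and no minimal signal condition is imposed.

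**Corollary 1.** *Under the conditions of Theorem 3, suppose $|\beta_{itk}|\ge1/K$. With $\hat\sigma^2_{\alpha\beta}=(\hat\beta_{itk},\hat\alpha_{itk})\hat\Sigma(\hat\beta_{itk},\hat\alpha_{itk})^\top$,*
$$(\hat\alpha_{itk}\hat\beta_{itk}-\alpha_{itk}\beta_{itk})/\hat\sigma_{\alpha\beta}\xrightarrow{d}\mathcal N(0,1).$$

This justifies the Wald interval for the individualized mediation effect. Without the condition on $\beta_{itk}$, the range of $\alpha\beta$ over the confidence ellipse from Theorem 3 has at least nominal asymptotic coverage.

**Theorem 4.** *Let $0<\psi^2\le Np$. Consider the models satisfying Assumption 2 with $r=1$, $X_j=1$, $\theta_j=0$, standard normal errors, $\mathcal S_B=\{k\}$, and $b_k,f_j\in[1,2]$, with the factor constant on $\mathcal T$. For an absolute constant $c>0$,*
$$\inf_{\tilde\beta}\ \sup P\Big\{|\tilde\beta-\beta_{itk}|\ge c\Big(\frac1{\sqrt N}+\frac{\omega\wedge1}{\sqrt m}\Big)\Big\}\ge\frac14 .$$
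*The same bound holds for the relative error of any estimator of $\alpha_{itk}\beta_{itk}$.*

Hence $\hat\beta_{itk}$ attains the minimax rate. If $T$ is bounded, then so is the length of an individual's segment, and (5) is necessary for consistency.

Finally, splitting costs nothing to first order in the regime of [1]. Define a *refitted* version of (4) as follows. Remove all of $\hat{\mathcal S}_B$ from $G$ and $\tilde G$, and put $v_j=(1,M_{j,\hat{\mathcal S}_B}^\top/X_j)^\top$. Take $\hat b_k$ to be the block belonging to mediator $k$ in the solution $\hat\eta$ of
$$\big\langle(v_j\otimes z_j)\{Y_j-(v_j\otimes\tilde z_j)^\top\hat\eta\}\big\rangle_R=0 .$$

**Proposition 1.** *In addition to the conditions of Theorem 3, suppose that $\psi^2\gg p$, $s=O(1)$, $|X_j|\ge1/K$, and $\theta_j$ is linear in $f_j$. Suppose also that $k\in\mathcal S_B$ and $\min_{l\in\mathcal S_B}\|b_l\|\ge C_2\rho$. Let $f^o=(A^\top A)^{-1}A^\top\bar M$. Let $a_k^o,b_k^o$ be the full-sample least squares estimators that use the true factors and the true $\mathcal S_B$. Then the refitted estimator satisfies*
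$$\hat\beta_{itk}-\beta_{itk}=b_k^\top(f^o-f_{it})+f_{it}^\top(b_k^o-b_k)+o_p\big(N^{-1/2}+\|b_k\|(m\lambda)^{-1/2}\big).$$
*The same expansion holds with $(\alpha,a)$ in place of $(\beta,b)$.*

## 5 Discussion

Two limitations deserve mention. The first concerns the comparison with [1]. Our results are for a new estimator and say nothing about the penalized estimator of [1] when (1) fails. That paper also imposes conditions E.1–E.3 in a supplement that we have not consulted, so we do not claim that our assumptions follow from theirs. In particular, we do not cover serially dependent errors. The selection thresholds depend on $K$, and we have not studied their numerical calibration.

The second concerns the lower bounds. The exact location of the jump is proved only in the rank-one Gaussian model with $p\asymp N$. Elsewhere it is determined up to a constant. Theorem 2 also lets the factors change at every visit. If all individuals had long known segments, pooling them might lower the selection threshold further.

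## Supplementary Material

### A. Preliminary Lemmas

Let $A_G$ be $A$ with the rows outside $G$ set to zero, and let $\pi$ be the probability that a mediator is assigned to $G$. By Chebyshev's inequality and Assumption 2, whp every set in our random splits satisfies
$$|R|=N/2+o(N),\qquad \langle u_ju_j^\top\rangle_R=\langle u_ju_j^\top\rangle+o(1),\qquad A_G^\top A_G=\pi A^\top A+o(\lambda).\tag{6}$$
Removing $o(N)$ observations or boundedly many mediators does not affect (6). We condition on such splits.

When $\psi^2\ge\sqrt{Np}$, we have $\lambda\ge\sqrt{p/N}$. Since $\omega^2=1/\lambda+p/(N\lambda^2)$ and $N=o(p^2)$, it follows that
$$1+\omega^2\asymp1+\frac1\lambda\asymp\frac N{N_*}=o(\sqrt N),\qquad \frac{\omega^2\lambda}p=\frac1p+\frac1{\psi^2}=o(N^{-1/2}).\tag{7}$$
In the same regime, $p\lambda$, $\lambda N_*$ and $\lambda^2N_*$ all tend to infinity.

**Lemma 1.** *Let $\zeta_j$, $j\in R$, be independent, with $|R|\asymp N$. Suppose each is a product of at most four sub-Gaussian variables whose norms have product at most $L$. Then $|\langle\zeta_j-E\zeta_j\rangle_R|$ is $O_p(L/\sqrt N)$, and it is at most $CL\sqrt{\log p/N}$ with probability at least $1-2p^{-2}$.*

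*Proof.* The first claim is Chebyshev's inequality. For the second we use Theorem 3.1 of [18]. For at most $N$ independent centered variables with $E\exp(|\xi_j/L'|^{1/2})\le2$, it gives
$$P\Big\{\Big|\sum_j\xi_j\Big|>CL'(\sqrt{Nx}+x^2)\Big\}\le2e^{-x}.$$
The moment condition holds for $\xi_j=\zeta_j-E\zeta_j$ with $L'=CL$, by the arithmetic–geometric mean inequality. Take $x=2\log p$ and use $\log^3p=o(N)$. ∎

**Lemma 2.** *Write the full mediator matrix, or a block used in step (i), as $\mathbf M=\mathbf S+\mathbf E$ with $\mathbf S=E\mathbf M$. Let $H_0=\mathbf S\mathbf S^\top$ if $N\le p$ and $H_0=\mathbf S^\top\mathbf S$ otherwise. For each $\epsilon>0$, whp*
$$\|H(\mathbf M)-H_0\|\le\epsilon\psi^2+C_\epsilon\sqrt{Np}.\tag{8}$$
*Let $\mathbf U$ have rows $u_j^\top$, $j\in R'$. There is $C_0\ge1$ such that, if $\psi^2\ge C_0\sqrt{Np}$, then whp*
$$\sigma_{\min}(\mathbf U^\top Z)\ge c\sqrt{N_*}.\tag{9}$$

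*Proof.* Let $\mathbf S=U_0\Lambda V_0^\top$ be a rank-$r$ singular value decomposition. By (6), the diagonal entries of $\Lambda$ are of order $\psi$.

Suppose $N\le p$. For a unit vector $x$, $\|\mathbf E^\top x\|^2$ is a sum of at most $p$ independent sub-exponential variables. Bernstein's inequality and a $1/4$-net of size at most $9^N$ give $\|\mathbf E\mathbf E^\top-E\,\mathbf E\mathbf E^\top\|\le C\sqrt{Np}$ whp. A net argument also gives $\|\mathbf EV_0\|\le C\sqrt N$.

The matrix $E\,\mathbf E\mathbf E^\top$ is diagonal, and deleting a diagonal at most doubles the operator norm. The diagonal entries of $H_0$ are at most $C\psi^2/N$. With $d=N\wedge p$, we conclude that
$$\|H(\mathbf M)-H_0\|\le C(\sqrt{Np}+\psi\sqrt d+\psi^2/d).$$
The transposed argument gives the same bound when $N>p$. Since $d\to\infty$ and $d\le\sqrt{Np}$, (8) follows.

Take $\epsilon$ small and then $C_0$ large. If $N\le p$, the Davis–Kahan theorem gives $\sigma_{\min}(U_0^\top Z)\ge1/2$. If $N>p$, it gives $\sigma_{\min}(V_0^\top\hat V)\ge1/2$. In the latter case $\psi^2\ge C_0p$, and whp $\|U_0^\top\mathbf E\|\le C\sqrt p$ and $\|\mathbf E\|\le C\sqrt N$. Therefore
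$$\sigma_{\min}(U_0^\top Z)\ge\frac{\sigma_{\min}(U_0^\top\mathbf M\hat V)}{\|\mathbf M\hat V\|}\ge\frac{c\psi}{\psi+\sqrt N}.$$
Finally, $\mathbf U$ has the same column space as $U_0$, and its singular values are of order $\sqrt N$. This proves (9) in both cases. ∎

**Lemma 3.** *Suppose that $\psi^2\ge\sqrt{Np}$, that $Z$ is independent of $(\delta_{jl})_{j\in R',l\in G}$, and that (9) holds whp. Then whp $\Gamma=W(A^\top W)^{-1}$ exists, and with rows $\Gamma_l$ it satisfies*
$$A^\top\Gamma=I,\qquad \sum_l\|\Gamma_l\|^4\le C\omega^4/p,\qquad\|\Gamma\|_F\le C\omega,\qquad \Gamma^\top D\Gamma\succeq cI/\lambda.\tag{10}$$
*Moreover, $\Delta=\|B^\top D\Gamma\|$ satisfies $\Delta=o_p(1)$ and $\Delta\sqrt{\lambda/p}=o_p(N_*^{-1/2})$.*

*Proof.* Condition on $Z$. We have $W(\mathbf U^\top Z)^{-1}=A_G+\Xi$. The rows $\Xi_l$ are independent and centered, with sub-Gaussian norms at most $CN_*^{-1/2}$. Chebyshev's inequality gives $\sum_l\|\Xi_l\|^4\le Cp/N_*^2$ whp, as well as
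$$\|A^\top\Xi\|=O_p(\sqrt{\lambda/N_*})=o_p(\lambda),\qquad \|B^\top D\Xi\|=O_p(N_*^{-1/2}).$$
Thus
$$\Gamma=(A_G+\Xi)(A_G^\top A_G+A^\top\Xi)^{-1},\tag{11}$$
and the inverse has norm at most $C/\lambda$ whp. Hence
$$\sum_l\|\Gamma_l\|^4\le\frac Cp\Big(\frac1\lambda+\frac p{N_*\lambda^2}\Big)^2 .$$
The bracket equals $\omega^2$ if $\lambda\ge1$. If $\lambda<1$, it is at most $2/\lambda\le2\omega^2$. The Frobenius bound follows by Cauchy–Schwarz. The last bound in (10) follows from $\|x\|=\|A^\top\Gamma x\|\le\sqrt{K\lambda}\,\|\Gamma x\|$.

Next, $\|B^\top DA_G\|\le C\sum_l\|b_l\|\|a_l\|\le C\sqrt{s\lambda/p}$. Therefore
$$\Delta\le C\sqrt{s/(p\lambda)}+O_p\{(\lambda^2N_*)^{-1/2}\}.$$
This is $o_p(1)$, because $s/(p\lambda)\le\sqrt{sN}/p\to0$. Multiplying by $\sqrt{\lambda/p}$ gives $C\sqrt s/p+O_p\{(p\lambda N_*)^{-1/2}\}=o_p(N_*^{-1/2})$. ∎

The statistics $L_k^a$, $L_k^b$, $\hat w$ and $\hat\Sigma$ do not change when $W$ and $\tilde W$ are multiplied on the right by invertible matrices. From now on we replace $W,\tilde W$ by $\Gamma,\tilde\Gamma$. Then $z_j=u_j+e_j$ and $\tilde z_j=u_j+\tilde e_j$, where $e_j=\Gamma^\top\delta_j$ and $\tilde e_j=\tilde\Gamma^\top\delta_j$. Put
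$$Q=\langle u_ju_j^\top\rangle_R,\qquad J=\langle X_j\mu_ju_ju_j^\top\rangle_R.$$

**Lemma 4.** *Suppose the conditions of Lemma 3 hold for both groups. Then*
$$\hat Q-Q=O_p\{\omega(1+\omega)N^{-1/2}\}=o_p(1),\qquad \hat J-J=o_p(1),$$
*and whp all eigenvalues of $\hat\Omega$ are of order $N/N_*$. Uniformly in $k\notin G\cup\tilde G$,*
$$\hat a_k-a_k=\hat Q^{-1}\langle z_j\delta_{jk}\rangle_R+o_p(N_*^{-1/2}),\tag{12}$$
$$q_k=\langle z_jX_jY_j\delta_{jk}\rangle_R-\hat J(\hat a_k-a_k)+o_p(N_*^{-1/2}).\tag{13}$$

*Proof.* Condition on the observations in $R'$. For $j\in R$, the variables $e_j,\tilde e_j,\delta_{jk}$ are independent and centered. The first two have sub-Gaussian norms $O(\omega)$, and $Y_j$ has sub-Gaussian norm $O(1)$. Also,
$$E\,Y_je_j=\Gamma^\top D\beta_j,\qquad E\,Y_j\tilde e_j=\tilde\Gamma^\top D\beta_j,\qquad E\,Y_je_j\tilde e_j^\top=0.$$
The last identity holds because $G\cap\tilde G=\emptyset$, so each term in the expansion contains some error exactly once.

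Lemmas 1 and 3 and (7) now give the claims on $\hat Q$ and $\hat J$. They also give $\hat\Omega=Q+\Gamma^\top D\Gamma+o_p(1)$, whose eigenvalues are of order $N/N_*$ by (7) and (10).

By definition,
$$\hat a_k-a_k=\hat Q^{-1}\langle z_j(\delta_{jk}-\tilde e_j^\top a_k)\rangle_R,\qquad \hat d_{jk}=\delta_{jk}-\tilde e_j^\top a_k-\tilde z_j^\top(\hat a_k-a_k).\tag{14}$$
It remains to bound $\langle z_j\tilde e_j^\top\rangle_Ra_k$ and $\langle X_jY_jz_j\tilde e_j^\top\rangle_Ra_k$. The two matrices do not depend on $k$. Their conditional means are $0$ and $O(\|B^\top D\tilde\Gamma\|)$, and their fluctuations are $O_p(\omega N_*^{-1/2})$. Since $\max_k\|a_k\|\le C\sqrt{\lambda/p}$, both products are $o_p(N_*^{-1/2})$ by (7) and Lemma 3. ∎

### B. Proof of Theorem 1

*The proxy rule.* Suppose $\psi^2\ge C_0\sqrt{Np}$. Apply Lemma 1 to (12) and (13), using (3), (7) and a union bound. Whp, for all $k$,
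$$\|\hat a_k-a_k\|+\|q_k-\sigma_k^2Qb_k\|\le C\sqrt{\log p/N_*}.$$
By Lemma 4, $L_k^a\asymp N_*\|\hat a_k\|^2$ and $L_k^b\asymp N_*\|q_k\|^2$. Hence
$$c\sqrt{N_*}\|b_k\|-C\sqrt{\log p}\le(L_k^b)^{1/2}\le C\sqrt{N_*}\|b_k\|+C\sqrt{\log p},$$
and likewise for $L_k^a$ and $a_k$. Take $\tau$ large and then $C_2$ large. The proxy rule then satisfies both pairs of inclusions with $\rho^2=\log p/N_*$.

*The variance rule.* Suppose $\psi^2=O(\sqrt{Np})$. Then $x_{jk}=X_j\alpha_{jk}$ satisfies $\max x_{jk}^2=O\{(Np)^{-1/2}\}=o(N^{-1/2})$. Write $Y_j=Y_j'+\beta_{jk}\delta_{jk}$, where $Y_j'$ is independent of $\delta_{jk}$. Assumption 4 gives
$$\operatorname{Cov}(Y_j^2,M_{jk}^2)=\beta_{jk}^2\operatorname{Var}(\delta_{jk}^2)+4\sigma_k^2\mu_j\beta_{jk}x_{jk}.$$
Moreover, $EM_{jk}^2=\sigma_k^2+o(N^{-1/2})$ uniformly. By Lemma 1, whp every $L_k^v$ is within $C\sqrt{\log p/N}$ of the average of these covariances.

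That average is zero if $b_k=0$. In general it is at least $c\|b_k\|^2-o(N^{-1/2})$, by Young's inequality and $\langle\beta_{jk}^2\rangle\ge c\|b_k\|^2$. For $\tau$ and then $C_2$ large, the variance rule therefore satisfies the inclusions for $\hat{\mathcal S}_B$ with $\rho^2=\sqrt{\log p/N}$.

*Choosing between the rules.* By (8), whp
$$c\psi^2-C\sqrt{Np}\le\|H(\mathbf M)\|\le C\psi^2+C\sqrt{Np}.$$
Choose $\tau_0$ so that the variance rule is used whp when $\psi^2<C_0\sqrt{Np}$. Then choose $C_1\ge C_0$ so that the proxy rule is used whp when $\psi^2\ge C_1\sqrt{Np}$. Between these values both analyses apply, and $\log p/N_*\le\sqrt{\log p/N}$. The conclusion then holds whichever rule is used. ∎

### C. Proof of Theorem 2

Put $a=\sqrt{\lambda/p}\le1$. In parts 1 and 2 we have $b\to0$. We construct mixtures $P_1,\dots,P_p$ of members of $\mathcal P(\psi,b)$, with $\mathcal S_B=\{k\}$ under $P_k$. For any reference law $P_0$, Fano's inequality and the bound $\mathrm{KL}\le\log(1+\chi^2)$ give
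$$\mathcal R\ge1-\frac{\max_k\log\{1+\chi^2(P_k\|P_0)\}+\log2}{\log p}.\tag{15}$$

*Part 1.* Take $a_l=a$ for all $l$, and let the $f_j$ be independent uniform signs. Let $P_0$ be the same model with $b=0$. The observations are i.i.d., and the law of $M$ is the same under $P_k$ and $P_0$.

Put $\kappa=E(f\mid M)=\tanh(a\sum_lM_l)$. Let $f,f'$ be independent draws from the posterior given $M$. Integrating over $Y$, the second moment of the likelihood ratio for one observation is
$$E\exp(b^2M_k^2ff')=E\{\cosh(b^2M_k^2)+\kappa^2\sinh(b^2M_k^2)\}.$$
Given $f$, we have $a\sum_lM_l\sim\mathcal N(\lambda f,\lambda)$, so $E\kappa^4\le C(\lambda\wedge1)^2$. For small $b$, both $E\cosh(b^2M_k^2)-1$ and $E\sinh^2(b^2M_k^2)$ are at most $Cb^4$. Cauchy–Schwarz gives
$$\log\{1+\chi^2(P_k\|P_0)\}\le C(Nb^4+N_*b^2).$$
For small $c$ this is at most $(\log p)/4$, and (15) applies.

*Part 2.* Keep the random factors, and take $a_l=av_l$ with independent uniform signs $v_l$. Under $P_0$, let all mediators and outcomes be independent standard normal variables.

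Consider the one-observation likelihood ratios for $(f,v)$ and $(f',v')$, and write $\iota=ff'$. Gaussian integration, first over $Y$ and then over $M$, shows that the $P_0$-expectation of their product is
$$\exp\Big(a^2\iota\sum_{l\ne k}v_lv_l'\Big)\,(1-2b^2\iota)^{-1/2}\exp\Big\{\frac{a^2(1+\iota v_kv_k')}{1-2b^2\iota}-a^2\Big\}.$$
Its logarithm equals $\iota(a^2v^\top v'+b^2)+O(a^4+b^4)$. Averaging over the factors gives
$$1+\chi^2(P_k\|P_0)\le e^{CN(a^4+b^4)}\,E_{v,v'}\cosh^N(a^2v^\top v'+b^2).$$
We have $Na^4\le(1-\epsilon)^2/p$ and
$$\cosh(x+y)\le\exp\{(1+\epsilon)x^2/2+(1+1/\epsilon)y^2/2\}.$$
Therefore
$$1+\chi^2(P_k\|P_0)\le e^{C_\epsilon(1+Nb^4)}E\exp\Big\{\frac{(1-\epsilon)(v^\top v')^2}{2p}\Big\}\le\epsilon^{-1/2}e^{C_\epsilon(1+Nb^4)}.$$
The last step holds because the even moments of $v^\top v'/\sqrt p$ are at most those of a standard normal variable. Now (15) applies when $c_\epsilon$ is small.

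*Part 3.* Choose $\pi<1/3$ such that $1/\pi$ is an integer and $\vartheta'=\vartheta\sqrt{(1-\pi)(1-3\pi)}>1$. Divide the mediators into $1/\pi$ nearly equal groups, and put a fraction $\pi$ of the observations in $R$.

To test one group, take two others as $G$ and $\tilde G$. For both of them, let $Z$ be the leading left singular vector of the submatrix formed by $R'$ and the remaining groups. This $N'\times p'$ submatrix is a rank-one signal plus standard Gaussian noise. The squared singular value of its signal is $(\vartheta'+o(1))\sqrt{N'p'}$.

We use the following result [19, Section 3.1]. For such a matrix, with $\vartheta'>1$ and $p'/N'$ converging in $(0,\infty)$, the squared inner product between the sample and signal left singular vectors converges in probability to a positive constant.

Thus (9) holds, and $N_*\asymp N$. Lemmas 3 and 4 and the analysis of the proxy rule use the splits only through $|R|\asymp N$, $Q\succeq cI$ and $A_G^\top A_G\succeq c\lambda I$. These hold here, with constants depending on $(\gamma,\vartheta)$. The proxy rule therefore recovers $\mathcal S_B$ whp. ∎

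### D. Proofs of Theorem 3, Corollary 1 and Proposition 1

Under (5) we have $N_*=N$ eventually, and Lemmas 2–4 apply to all four configurations. Write $f_0=f_{it}$, $\alpha=\alpha_{itk}$ and $\beta=\beta_{itk}$. Then $\bar M=Af_0+\bar\delta$. The $\bar\delta_l$ are independent, with variances $\sigma_l^2/m$ and sub-Gaussian norms $O(m^{-1/2})$.

**Proof of Theorem 3.**

*Step 1: linear expansion.* The averages $\langle e_j\delta_{jk}\rangle_R$ and $\langle e_jX_jY_j\delta_{jk}\rangle_R$ are centered and $O_p(\omega N^{-1/2})$. Hence (12) and (13) become
$$\hat a_k-a_k=Q^{-1}\langle u_j\delta_{jk}\rangle_R+o_p(N^{-1/2}),$$
$$q_k=\langle(X_jY_ju_j-JQ^{-1}u_j)\delta_{jk}\rangle_R+o_p(N^{-1/2}).$$
Lemma 4 gives $\hat Q=Q+o_p(N^{-1/2})$. Squaring the expression for $\hat d_{jk}$ in (14) and using (7) gives
$$\hat\sigma_k^2-\langle\delta_{jk}^2\rangle_R=O_p\Big(\frac{\omega\|a_k\|}{\sqrt N}+\omega^2\|a_k\|^2+\frac1N\Big)=o_p(N^{-1/2}).$$
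Substitute these expansions into $\hat b_k-b_k=\hat\sigma_k^{-2}\hat Q^{-1}(q_k-\hat\sigma_k^2\hat Qb_k)$. Both loading errors are then $O_p(N^{-1/2})$, and
$$(\hat a_k-a_k,\ \hat b_k-b_k)^\top f_0=\langle\varphi_j\rangle_R+o_p(N^{-1/2}).$$
Here $g_j=f_0^\top Q^{-1}u_j$, $h_j=f_0^\top Q^{-1}JQ^{-1}u_j$ and
$$\varphi_j=\begin{pmatrix}g_j\delta_{jk}\\ \sigma_k^{-2}\{(g_jX_jY_j-h_j)\delta_{jk}-\beta(\delta_{jk}^2-\sigma_k^2)\}-g_ju_j^\top b_k\end{pmatrix}.$$
We used $\langle g_ju_j^\top b_k\rangle_R=\beta$. The matrices $Q,J$ are those of the set containing $j$.

Let $\bar\Gamma=\operatorname{ave}\tilde\Gamma$ and $w=\bar\Gamma(a_k,b_k)$. The matrix $\bar\Gamma$ satisfies (10): the upper bounds follow by convexity, and the lower bound from $A^\top\bar\Gamma=I$. Also, $\tilde\Gamma^\top\bar M=f_0+\tilde\Gamma^\top\bar\delta=f_0+o_p(1)$. Averaging over configurations gives
$$\begin{pmatrix}\hat\alpha_{itk}-\alpha\\ \hat\beta_{itk}-\beta\end{pmatrix}=w^\top\bar\delta+\frac1N\sum_{j\notin\mathcal T}\varphi_j+o_p(N^{-1/2}).\tag{16}$$

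*Step 2: nondegeneracy.* Put $\Phi=N^{-1}\sum_{j\notin\mathcal T}E\varphi_j\varphi_j^\top$, so that $\|\Phi\|\le C$. We have $\langle g_j^2\rangle_R=f_0^\top Q^{-1}f_0\ge c$. Since $|g_j|\le C|X_j|$, we also have $\langle g_j^2X_j^2\rangle_R\ge c\langle g_j^4\rangle_R\ge c'$.

The only term of $\varphi_j$ involving $\varepsilon_j$ is $\sigma_k^{-2}g_jX_j\varepsilon_j\delta_{jk}$, in the second coordinate. It is uncorrelated with every function of $\delta_j$. Thus $x^\top\Phi x\ge cx_2^2$. Since $\Phi_{11}\ge c$, the triangle inequality also gives $(x^\top\Phi x)^{1/2}\ge c|x_1|-C|x_2|$. Together these imply $\Phi\succeq cI$. Define
$$\Sigma=m^{-1}w^\top Dw+\Phi/N\succeq cI/N .$$
The remainder in (16) is therefore negligible after multiplication by $\Sigma^{-1/2}$.

*Step 3: normal limit.* Let $\mathcal F$ be generated by $\varepsilon_j$ and $\delta_{jl}$ for $j\notin\mathcal T$ and $l\ne k$. Both $w$ and $\Sigma$ are $\mathcal F$-measurable. Given $\mathcal F$, the vectors $w_l\bar\delta_l$ and $\varphi_j/N$ are independent. They are also centered, because $E(X_jY_j\delta_{jk}\mid\mathcal F)=\sigma_k^2u_j^\top b_k$. By the law of large numbers, their conditional covariances sum to $\Sigma+o_p(1/N)$.

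Take $x$ with $x^\top\Sigma x=1$, and put $y=(a_k,b_k)x$. Then $\|x\|^2\le CN$, and (10) gives $\|y\|^2\le Cm\lambda$. Uniformly in such $x$,
$$\sum_lE\{(x^\top w_l\bar\delta_l)^4\mid\mathcal F\}\le\frac{C\lambda^2\omega^4}p=\frac Cp\Big(1+\frac p{\psi^2}\Big)^2\le\frac Cp+\frac CN$$
whp, and $\sum_jE\{(x^\top\varphi_j/N)^4\mid\mathcal F\}=O_p(1/N)$. Lyapunov's theorem, applied conditionally, shows that $\Sigma^{-1/2}$ times (16) converges in law to $\mathcal N(0,I_2)$.

*Step 4: studentization.* By Lemma 1, uniformly in $l$,
$$\langle M_{jl}^2\rangle_R=a_l^\top Qa_l+\sigma_l^2+o_p(1),\qquad \langle u_jM_{jl}\rangle_R=Qa_l+o_p(1).$$
Since $\langle\|e_j\|^2\rangle_R=o_p(1)$, Cauchy–Schwarz allows $u_j$ to be replaced by $z_j$. Also $\hat\Omega=Q+o_p(1)$, and so $\|\hat D-D\|=o_p(1)$. Next, $\|\hat w-w\|=O_p(\omega N^{-1/2})$, which gives $m^{-1/2}\|(\hat w-w)\Sigma^{-1/2}\|=o_p(1)$.

Consider the differences $\hat g_j-g_j$, $\hat h_j-h_j$, $\hat d_{jk}-\delta_{jk}$ and $\tilde z_j^\top\hat b_k-u_j^\top b_k$. Each is bounded by $o_p(1)+O_p(1)(\|e_j\|+\|\tilde e_j\|)$, with coefficients free of $j$. Their empirical moments of any fixed order thus tend to zero. The empirical moments of $Y_j$ and $\delta_{jk}$ are $O_p(1)$, and $\hat\sigma_k^2$ and $\hat\beta_{itk}$ are consistent. Hölder's inequality gives $\langle\|\hat\varphi_j-\varphi_j\|^2\rangle_R=o_p(1)$, and so $\operatorname{ave}\langle\hat\varphi_j\hat\varphi_j^\top\rangle_R=\Phi+o_p(1)$.

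It follows that $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}\to I$ in probability. The matrix $\hat\Sigma^{-1/2}\Sigma^{1/2}$ is then asymptotically orthogonal. It has positive eigenvalues, being a product of positive definite matrices, so it tends to $I$. This proves the studentized limit.

The variance bounds follow from $\|\bar\Gamma\|\le C\omega$ and $\omega^2\|a_k\|^2\le K(1/p+1/\psi^2)$. ∎

**Proof of Corollary 1.** Put $\sigma_{\alpha\beta}^2=(\beta,\alpha)\Sigma(\beta,\alpha)^\top$. We have $\beta a_k+\alpha b_k=(\beta I+b_kf_0^\top)a_k$, and this matrix has the bounded inverse $\beta^{-1}\{I-b_kf_0^\top/(2\beta)\}$. By (10), whp
$$\sigma_{\alpha\beta}^2\ge c\{1/N+\|a_k\|^2/(m\lambda)\}\ge c'\Sigma_{11}.$$
The second inequality uses $\omega^2\|a_k\|^2\le\|a_k\|^2/\lambda+K/\psi^2$.

Since $\Sigma_{22}=o_p(1)$, we obtain $(\Sigma_{11}\Sigma_{22})^{1/2}=o_p(\sigma_{\alpha\beta})$. Up to an $O_p(1)$ factor, this quantity bounds both
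$$|(\hat\alpha_{itk}-\alpha)(\hat\beta_{itk}-\beta)|\quad\text{and}\quad\|\Sigma^{1/2}(\hat\beta_{itk}-\beta,\ \hat\alpha_{itk}-\alpha)^\top\|.$$
So the quadratic remainder is negligible, and $\hat\sigma_{\alpha\beta}/\sigma_{\alpha\beta}\to1$ by Step 4. The conditional limit in Step 3 handles the linear term. ∎

**Proof of Proposition 1.** By Theorem 1, it suffices to analyze the estimator that uses $\mathcal S_B$ in place of $\hat{\mathcal S}_B$. The refitted $\hat w$ is again unchanged when $W,\tilde W$ are replaced by $\Gamma,\tilde\Gamma$.

The outcome equation reads $Y_j=(v_j\otimes u_j)^\top\eta+\varepsilon_j$, where $\eta$ has bounded dimension and norm. Hence
$$\hat\eta-\eta=\langle v_jv_j^\top\otimes z_j\tilde z_j^\top\rangle_R^{-1}\big\langle(v_j\otimes z_j)\{\varepsilon_j-(v_j\otimes\tilde e_j)^\top\eta\}\big\rangle_R .$$
Given the observations in $R'$, the variables $v_j,e_j,\tilde e_j,\varepsilon_j$ are independent. Every term containing $e_j$ or $\tilde e_j$ is therefore centered, and its average is $O_p(\omega N^{-1/2})$.

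By random splitting and Lemma 1, the matrix being inverted equals $\Pi+o_p(1)$, where $\Pi=\langle E(v_jv_j^\top)\otimes u_ju_j^\top\rangle$. We have $\Pi\succeq cI$, because $E(v_jv_j^\top)\succeq cI$. Thus
$$\operatorname{ave}(\hat\eta-\eta)=\Pi^{-1}\langle(v_j\otimes u_j)\varepsilon_j\rangle+o_p(N^{-1/2}).$$
This is also the expansion of the oracle least squares error. Step 1 similarly gives $\operatorname{ave}\hat a_k=a_k^o+o_p(N^{-1/2})$.

Finally, $\|\Xi\|_F^2=O_p(p/N)=o_p(\lambda)$, and the removed rows of $A$ have total squared norm $o(\lambda)$. By (6) and (11),
$$\|\bar\Gamma-A(A^\top A)^{-1}\|_F=o_p(\lambda^{-1/2}).$$
Since $\bar\delta$ is independent of $\bar\Gamma$, we get $\bar\Gamma^\top\bar\delta=f^o-f_0+o_p\{(m\lambda)^{-1/2}\}$. Expanding (4) as in (16) completes the proof. ∎

### E. Proof of Theorem 4

Put $a=\sqrt{\lambda/p}\le1$. Let $f_j=\zeta\in[1,2]$ on $\mathcal T$ and $f_j=1$ elsewhere. Take $b_k=b\in[1,2]$ and $a_k=a$. Give the other loadings independent uniform values in $\{\pm a\}$. Under this mixture, the columns $M_{\cdot l}$ with $l\ne k$ and the pair $(M_{\cdot k},Y)$ are mutually independent.

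We bound the Fisher information for $\zeta$ at $b=1$. The pair $(M_{\cdot k},Y)$ contributes $\sum_{j\in\mathcal T}(a^2+EM_{jk}^2)\le6m$.

Each other column $x$ is an equal mixture of $\mathcal N(\nu,I)$ and $\mathcal N(-\nu,I)$, with $\nu=a(f_j)_j$. Writing $\dot\nu$ for the derivative in $\zeta$, its score is
$$(\dot\nu^\top x)\tanh(\nu^\top x)-\dot\nu^\top\nu .$$
Its information is at most $\|\dot\nu\|^2=a^2m$, since revealing the sign cannot decrease information. If $\|\nu\|\le1$, the information is also at most $E(\dot\nu^\top x)^2(\nu^\top x)^2\le C\|\dot\nu\|^2\|\nu\|^2$. Since $\|\nu\|^2\le4\psi^2/p$, the total information is at most
$$6m+Cm\lambda(1\wedge\psi^2/p)\le Cm(1+\omega^{-2}).$$

The total variation distance between two parameter values is at most half the integral of the square root of the information between them. The mixtures at $\zeta=1$ and $\zeta=1+c(\omega\wedge1)/\sqrt m$ are therefore within distance $1/2$ for small $c$. The information for $b$ is $\sum_jEM_{jk}^2\le5N$, so the same holds for $b=1$ and $b=1+c/\sqrt N$.

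The targets $\beta_{itk}=b\zeta$ and $\alpha_{itk}\beta_{itk}=ab\zeta^2$ do not depend on the random signs. Le Cam's two-point inequality, applied to the more widely separated of the two pairs, proves both claims. ∎

## References

[1] Y. Zhang, Y. Yuan, Y. Zhang, Z. Zhu and A. Qu. Individualized dynamic mediation analysis using latent factor models. arXiv:2405.17591.

[2] V. Chernozhukov, C. Hansen, Y. Liao and Y. Zhu. Inference for low-rank models. *Ann. Statist.* 51, 2023.

[3] J. Fan, Y. Yan and Y. Zheng. When can weak latent factors be statistically inferred? arXiv:2407.03616.

[4] J. Choi, H. Kwon and Y. Liao. Inference for low-rank models without estimating the rank. arXiv:2311.16440.

[5] Y. Yan, Y. Chen and J. Fan. Inference for heteroskedastic PCA with missing data. *Ann. Statist.* 52, 2024.

[6] P. Jiang, Y. Uematsu and T. Yamagata. Bias correction in factor-augmented regression models with weak factors. arXiv:2509.02066.

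[7] C. Shi, Z. Chen and C. D. Wang. Factor-adjusted multiple testing for high-dimensional individual mediation effects. arXiv:2602.16497.

[8] H. Yadav, S. Bo, A. Ghassami and D. Mukherjee. Causal mediation analysis with high-dimensional surrogates: identification, estimation and inference under latent factor models. arXiv:2611.03167.

[9] J. Fan, H. Liu, Z. Wang and Z. Yang. Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

[10] G. Arpino and R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.

[11] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.

[12] A. Madansky. Instrumental variables in factor analysis. *Psychometrika* 29, 1964.

[13] M. Harding, C. Lamarche and C. Muris. Estimation of a factor-augmented linear model with applications using student achievement data. arXiv:2203.03051.

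[14] J. Fan and Y. Liao. Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *J. Amer. Statist. Assoc.* 117, 2022.

[15] L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.

[16] T. T. Cai, X. Li and Z. Ma. Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. *Ann. Statist.* 44, 2016.

[17] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2018.

[18] A. K. Kuchibhotla and A. Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Inf. Inference* 11, 2022.

[19] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 2012.
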